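\documentclass[review]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\qed{\hfill $\blacksquare$}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Example}{Example}
\def\M{{\mathcal M}}
\def\Q{{\mathcal Q}}

\begin{document}
\begin{frontmatter}
\title{A Rank Algorithm for $q$-ary Codes with Feedback on Regular Channels
with Two Separable Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deppe and Lebedev determined the capacity error function with noiseless
feedback for $q$-ary wraparound channels of magnitude $r\leq q/2-1$, and for
all $(r+1)$-regular channels with $q>r^2+r+1$. We give a short proof of these
results. It applies to every regular channel with two input symbols that
cannot be confused. The messages are sorted by the number of errors they would
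imply, and the sender transmits the rank of the true message modulo $q$. One
induction analyzes this rule for all error fractions. It also shows that on
these channels the optimal block length exceeds the volume bound by at most
$\lceil\log_2 q\rceil$ symbols, for any number of errors.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{introduction}
In many storage and transmission systems a symbol can be corrupted into only a
few other symbols. A basic model is the $q$-ary wraparound channel of magnitude
$r$, where an error adds one of the numbers $1,\dots,r$ modulo $q$. We consider
block codes of length $n$ that correct any $\tau n$ errors with the help of
noiseless feedback. Their best asymptotic rate, as a function of $\tau$, is the
capacity error function. For the binary symmetric channel it was found by
Berlekamp \cite{B68} and Zigangirov \cite{Z76}. Unrestricted $q$-ary errors
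were studied by Ahlswede, Deppe, and Lebedev \cite{ADL05}. The case $\tau=1$ is
Shannon's zero-error problem with feedback \cite{S56}.

Deppe and Lebedev \cite{DL20} proved that the volume bound gives the capacity
error function of the wraparound channel if $r\leq q/2-1$, and of any
$(r+1)$-regular channel if $q>r^2+r+1$. Their proof, the only one we know in
the literature, uses two recursive constructions. For large $\tau$, a code of
positive rate is improved again and again, and the rates converge to a fixed
point. For small $\tau$, the block is cut into intervals of variable length,
each describing the errors in the previous one. This needs a stopping rule,
bounds on the number and the total length of the intervals, and side
information from which the receiver finds their boundaries.

We replace both constructions by one rule: \emph{sort the messages by the
number of errors they would imply, and send the rank of the true message modulo
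$q$}. The rule does not depend on $n$ or $\tau$. Its whole analysis is the
induction in Lemma~\ref{list}. If the number of messages obeys the volume
bound, at most $q$ candidates remain after $n$ steps, and
$\lceil\log_2 q\rceil$ more symbols single out the true one.

The ingredients are classical. Classifying messages by their number of errors
goes back to Berlekamp \cite{B68}. For $q=2$, assigning the sorted messages
alternately to the two symbols is a strategy of Spencer and Winkler
\cite{SW92}. Cooper and Ellis \cite{CE09} compared this strategy with its
version without rounding; in their setting the discrepancy can grow with $n$.
For $\tau=1$, Shannon \cite{S56} split the remaining candidates among the input
symbols until few were left, and finished with two symbols that cannot be
confused. For $\tau=1$ our argument is essentially his. What we add is the
observation that sorting lets his argument run for all numbers of errors at
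once, and that the rounding errors stay below $q$ when $q\geq 2(r+1)$.

A short list of candidates could also be obtained by random coding, following
Elias \cite{E57}. List decoding is combined with feedback for other channels in
\cite{LLP20,RJLP23}. That route is not explicit, and at the volume bound the
usual union bound gives a list size that grows with $n$.

Section~\ref{codes} contains the definitions. In Section~\ref{algorithm} we
give the algorithm and prove the three theorems of \cite{DL20}.
Section~\ref{partial}, which is not needed for them, shows that the same
induction works with partial feedback. Section~\ref{conclusions} relates the
result to Shannon's problem and to the R\'enyi--Ulam game.

\section{Regular channels with feedback}\label{codes}
Let $\Q=\{0,1,\dots,q-1\}$. A channel $\Delta$ specifies for each input
$x\in\Q$ a set $N(x)\subseteq\Q$ of possible outputs, with $x\in N(x)$. An
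error occurs if the output differs from the input. As in \cite{DL20}, for
$r\geq1$ we write $\Gamma_r(q)$ for the set of $(r+1)$-regular channels: every
input has exactly $r+1$ possible outputs, and every output comes from exactly
$r+1$ inputs. The set $\Lambda_r(q)$ consists of the channels in $\Gamma_r(q)$
for which each $N(x)$ is a set of cyclically consecutive symbols. It contains
the wraparound channel. Two symbols $u,v$ are {\bf separable} if
$N(u)\cap N(v)=\emptyset$.

The sender has a message $m\in\M=\{0,1,\dots,M-1\}$. Because of the feedback,
the $i$th input may be any function $c_i(m,y_1,\dots,y_{i-1})$ of the message
and the earlier outputs.

\begin{Definition}
A coding algorithm of length $n$ is {\bf successful} for $t$ errors if
$(y_1,\dots,y_n)$ determines $m$ whenever at most $t$ errors occur. Let
$M_\Delta(n,t)$ be the largest $M$ for which such an algorithm exists. For
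$0\leq\tau\leq1$ the {\bf capacity error function} is
\[
C^q_{\Delta,f}(\tau)=\liminf_{n\to\infty}\frac1n\log_q
M_\Delta(n,\lfloor\tau n\rfloor).
\]
\end{Definition}

We use two standard facts about the volume
\[
V(n,t)=\sum_{w=0}^{t}\binom nw r^w ,
\]
which is $0$ for $t<0$. The first is Pascal's rule,
\begin{equation}\label{pascal}
V(i+1,j)=V(i,j)+rV(i,j-1).
\end{equation}
The second is that, for $t\geq0$ and $t/n\to\tau$,
\begin{equation}\label{entropy}
\frac1n\log_q V(n,t)\longrightarrow
\begin{cases}
h(\tau)\log_q2+\tau\log_q r & \text{if } 0\leq\tau\leq\frac r{r+1},\\
\log_q(r+1) & \text{if } \tau>\frac r{r+1},
\end{cases}
\end{equation}
where $h$ is the binary entropy. Indeed, put $g(x)=h(x)\log_q2+x\log_qr$. The
sum has at most $n+1$ nonzero terms, and the $w$th is within a factor $n+1$ of
$q^{ng(w/n)}$. The function $g$ is concave, with maximum $\log_q(r+1)$ at
$x=\frac r{r+1}$.

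\section{An algorithm for regular channel graphs}\label{algorithm}
Every message carries a \emph{score}, which is $0$ at the start. We sort the
messages by increasing score, and by their number in case of a tie. The
\emph{rank} of a message is its position in this order, counted from $0$. One
step of the {\bf rank algorithm} is the following.
\begin{enumerate}
\item Each message is assigned its rank modulo $q$. The sender transmits the
symbol assigned to the true message.
\item Suppose $y$ is received. The score of a message that was assigned $x$ is
unchanged if $y=x$, grows by $1$ if $y\in N(x)\setminus\{x\}$, and becomes
$\infty$ otherwise.
\end{enumerate}
Scores and ranks depend only on the received symbols, so both parties know
them. The score of the true message is the number of errors so far.

\begin{Example}
Take the wraparound channel with $q=4$ and $r=1$, and let $M=16$. The true
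message is $6$, and an error hits the first symbol. The last three columns list
the messages of finite score after each step.
\begin{center}\normalfont
\begin{tabular}{ccc|ccc}
rank of $6$ & sent & received & score $0$ & score $1$ & score $2$\\ \hline
6 & 2 & 3 & 3, 7, 11, 15 & 2, {\bf 6}, 10, 14 & \\
5 & 1 & 1 & 7 & 3, {\bf 6} & 2\\
2 & 2 & 2 & & {\bf 6} & 3
\end{tabular}
\end{center}
\end{Example}

Let $A_i(j)$ be the number of messages with score at most $j$ after $i$ steps.

\begin{Lemma}\label{list}
Let $\Delta\in\Gamma_r(q)$ and $q\geq2(r+1)$. For every received sequence,
every $i\geq0$ and every integer $j$,
\[
A_i(j)<\frac{M\,V(i,j)}{q^i}+q .
\]
\end{Lemma}
{\bf Proof:} We use induction on $i$. The claim holds for $i=0$, since
$A_0(j)=MV(0,j)$.

After $i$ steps, the messages of score at most $j$ have the ranks
$0,\dots,A_i(j)-1$. So each symbol is assigned to at most
$\lceil A_i(j)/q\rceil$ of them. Suppose $y$ is received next, and consider a
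message whose new score is at most $j$. Either it was assigned $y$ and had
score at most $j$, or it was assigned one of the $r$ other inputs that lead to
$y$ and had score at most $j-1$. Hence
\begin{align*}
A_{i+1}(j)&\leq\left\lceil\frac{A_i(j)}q\right\rceil
 +r\left\lceil\frac{A_i(j-1)}q\right\rceil\\
&<\left(\frac{MV(i,j)}{q^{i+1}}+2\right)
 +r\left(\frac{MV(i,j-1)}{q^{i+1}}+2\right)\\
&=\frac{MV(i+1,j)}{q^{i+1}}+2(r+1),
\end{align*}
by the induction hypothesis and (\ref{pascal}). Since $2(r+1)\leq q$, the claim
follows.\qed

\begin{Theorem}\label{main}
Let $\Delta\in\Gamma_r(q)$ have two separable symbols, and let
$\ell=\lceil\log_2q\rceil$. Then for all $n,t\geq0$,
\begin{equation}\label{finite}
M_\Delta(n,t)\leq\left\lfloor\frac{q^n}{V(n,t)}\right\rfloor
\leq M_\Delta(n+\ell,t).
\end{equation}
Consequently,
\[
C^q_{\Delta,f}(\tau)=
\begin{cases}
1-h(\tau)\log_q2-\tau\log_qr & \text{if } 0\leq\tau\leq\frac r{r+1},\\
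1-\log_q(r+1) & \text{if } \tau>\frac r{r+1}.
\end{cases}
\]
\end{Theorem}
{\bf Proof:} The left inequality is the usual volume bound. Fix a successful
algorithm and a message. In each step, whatever happened before, there is one
correct output and there are $r$ wrong ones. So the message leads to exactly
$V(n,t)$ output sequences with at most $t$ errors. These sets are disjoint for
different messages, which gives $MV(n,t)\leq q^n$.

For the right inequality, run $n$ steps of the rank algorithm with
$M=\lfloor q^n/V(n,t)\rfloor$. Let $u,v$ be separable. The disjoint sets $N(u)$
and $N(v)$ show that $q\geq2(r+1)$, so Lemma~\ref{list} gives $A_n(t)<q+1$. If
at most $t$ errors occurred, the rank of the true message is therefore one of
$0,\dots,q-1$. The sender transmits the $\ell$ binary digits of this rank,
writing $u$ for $0$ and $v$ for $1$. No error can confuse $u$ with $v$, so the
receiver learns the rank and with it the message.

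Rounding down in (\ref{finite}) loses at most a factor $2$, since the quotient
is at least $1$. Also $V(n-\ell,t)\leq V(n,t)$. Thus for $n\geq\ell$,
\[
\frac1{2q^{\ell}}\cdot\frac{q^n}{V(n,t)}\leq M_\Delta(n,t)\leq\frac{q^n}{V(n,t)},
\]
and (\ref{entropy}) gives the capacity error function.\qed

It remains to check that the channels of \cite{DL20} have two separable
symbols, a fact that is also used there.

\begin{Proposition}\label{separate}
A channel $\Delta$ has two separable symbols if
\begin{enumerate}
\item[(a)] $\Delta\in\Lambda_r(q)$ and $1\leq r\leq\frac q2-1$, or
\item[(b)] $\Delta\in\Gamma_r(q)$ and $q>r^2+r+1$.
\end{enumerate}
\end{Proposition}
{\bf Proof:} Fix any input $u$.

(a) Write $N(u)=\{s-r,\dots,s\}$ modulo $q$. The input $u$ leads to $s$ but not
to $s+1$. Both outputs come from equally many inputs, so some $v$ leads to
$s+1$ but not to $s$. Then $N(v)=\{s+1,\dots,s+r+1\}$, which is disjoint from
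$N(u)$ because $q\geq2r+2$.

(b) Each of the $r+1$ outputs of $u$ comes from $r$ other inputs. So at most
$r(r+1)<q-1$ of the other inputs share an output with $u$.\qed

Theorem~\ref{main} together with (a) gives Theorem~2 of \cite{DL20}. Together
with (b) it gives their Theorem~3, and their Theorem~1, which is the case
$r=1$, $q>3$.

\section{A generalized algorithm with partial feedback}\label{partial}
The algorithms of \cite{DL20} do not need feedback after every symbol. The rank
algorithm does not need it either, if we apply it to words instead of symbols.

\begin{Theorem}\label{blocks}
Let $\Delta$ and $\ell$ be as in Theorem~\ref{main}, let $k,b\geq1$, and put
$n=kb$. For every $t\geq0$ there is an algorithm of length $n+b\ell$ for
$\lfloor q^n/V(n,t)\rfloor$ messages that is successful for $t$ errors and uses
the feedback only at the times $b,2b,\dots,kb$. Hence $C^q_{\Delta,f}(\tau)$ is
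attained whenever the permitted number of feedback times tends to infinity with
the block length, however slowly.
\end{Theorem}
{\bf Proof:} In each of $k$ rounds, assign to every message its rank modulo
$q^b$, written as a word in $\Q^b$. The sender transmits the word of the true
message. Afterwards the scores are updated for all $b$ positions. A received
word arises with exactly $w$ errors from $\binom bw r^w$ words, so
\[
A_{i+b}(j)\leq\sum_{w=0}^b\binom bw r^w
\left\lceil\frac{A_i(j-w)}{q^b}\right\rceil .
\]
We have $\sum_w\binom bw r^wV(i,j-w)=V(i+b,j)$ and
$2\sum_w\binom bw r^w=2(r+1)^b\leq q^b$. The induction of Lemma~\ref{list}
therefore gives $A_i(j)<MV(i,j)/q^i+q^b$ for $i=0,b,\dots,kb$. The final rank
of the true message is less than $q^b$, and it is sent in $b\ell$ positions
using the two separable symbols.

Now let the block length $L$ tend to infinity. Choose a permitted $k$ with
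$k\to\infty$ and $k\leq\sqrt L$, and put $b=\lfloor L/(k+\ell)\rfloor$ and
$t=\lfloor\tau L\rfloor$. Then $n+b\ell\leq L$ and $n/L\to1$. By
(\ref{entropy}) the rate tends to $C^q_{\Delta,f}(\tau)$.\qed

\section{Conclusions}\label{conclusions}
For $\tau=1$, Theorem~\ref{main} gives Shannon's zero-error capacity with
feedback, $1-\log_q(r+1)$. Shannon \cite{S56} showed that this capacity is $0$
if no two symbols are separable. So for $q>r+1$ the formula of
Theorem~\ref{main} holds for all $\tau$ if and only if the channel has two
separable symbols. Wraparound channels with $r>q/2-1$ have no such pair. They
are covered neither here nor by the theorems of \cite{DL20}.

A code with feedback is also a strategy in the R\'enyi--Ulam game, where one of
$M$ objects is sought with $q$-ary questions, and at most $t$ answers are lies
permitted by $\Delta$. Let $n_0$ be the least $n$ with $MV(n,t)\leq q^n$. For a
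regular channel with two separable symbols, (\ref{finite}) says that the
optimal number of questions lies between $n_0$ and $n_0+\lceil\log_2q\rceil$,
for all $M$ and $t$. For fixed $t$, the exact asymptotics for arbitrary
channels are due to Dumitriu and Spencer \cite{DS05}.

\begin{thebibliography}{99}
\bibitem{ADL05} R.~Ahlswede, C.~Deppe, V.~Lebedev, Non-binary error correcting
codes with noiseless feedback, localized errors, or both, Annals of the
European Academy of Sciences 1 (2005) 285--309.

\bibitem{B68} E.~R.~Berlekamp, Block coding for the binary symmetric channel
with noiseless, delayless feedback, in: Error-Correcting Codes, Wiley, New
York, 1968, pp.~61--85.

\bibitem{CE09} J.~N.~Cooper, R.~B.~Ellis, Linearly bounded liars, adaptive
covering codes, and deterministic random walks, arXiv:0909.0029 (2009).

\bibitem{DL20} C.~Deppe, V.~Lebedev, Algorithms for $q$-ary error-correcting
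codes with limited magnitude and feedback, arXiv:2010.14257 (2020).

\bibitem{DS05} I.~Dumitriu, J.~Spencer, The liar game over an arbitrary
channel, Combinatorica 25 (2005) 537--559.

\bibitem{E57} P.~Elias, List decoding for noisy channels, Technical Report 335,
Research Laboratory of Electronics, MIT, 1957.

\bibitem{LLP20} A.~Lebedev, V.~Lebedev, N.~Polyanskii, Two-stage coding over
the Z-channel, arXiv:2010.16362 (2020).

\bibitem{RJLP23} E.~Ruzomberka, Y.~Jang, D.~J.~Love, H.~V.~Poor, Adversarial
channels with $O(1)$-bit partial feedback, arXiv:2305.14541 (2023).

\bibitem{S56} C.~E.~Shannon, The zero error capacity of a noisy channel, IRE
Transactions on Information Theory 2~(3) (1956) 8--19.

\bibitem{SW92} J.~Spencer, P.~Winkler, Three thresholds for a liar,
Combinatorics, Probability and Computing 1 (1992) 81--93.

\bibitem{Z76} K.~Sh.~Zigangirov, On the number of correctable errors for
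transmission over a binary symmetrical channel with feedback, Problems of
Information Transmission 12 (1976) 85--97.
\end{thebibliography}
\end{document}
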